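\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\title{A Nonsmooth Regularizer Can Remove the Entire Speedup\\
of Model Parallel Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

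\begin{document}
\maketitle

\begin{abstract}
Model parallel methods split a model into $M$ blocks and let different workers compute stochastic partial gradients of different blocks. They are often combined with a proximal step, on the understanding that a separable convex regularizer costs nothing. We show that it can cost the entire parallel speedup. Consider a nonconvex problem with smoothness $L$, blockwise smoothness $\Lm\ge L/M$, initial gap $\Delta$ and gradient variance $\sigma^2$. There are $q$ workers, of which at most $p$ serve the same block at a time. For small $\eps$, the optimal time to reach an $\eps$-stationary point is $\Theta(M\Lm/q)\cdot\Delta\sigma^2/\eps^4$ without a regularizer. We prove that with block-separable convex regularizers it is $\Theta(M\Lm/q+L/p)\cdot\Delta\sigma^2/\eps^4$. The lower bound holds for all randomized algorithms, synchronous or asynchronous, with free communication. Up to a factor $\log^3(eL/\Lm)$, it holds for the $\ell_1$ norm with any weight, for every other group norm, and for nonnegativity constraints. When $L=M\Lm$, a system with one worker per block is therefore $\Theta(M)$ times faster than a single worker on smooth problems, but only $O(\log^3M)$ times faster with an $\ell_1$ penalty. It also follows that randomized block proximal methods need growing minibatches to be optimal, whatever update rule the servers use.
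\end{abstract}

\section{Introduction}

Training a large regularized model usually means solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Psi(x):=f(x)+h(x),\qquad
f(x)=\E_\xi[F(x;\xi)],\qquad h(x)=\sum_{j=1}^M h_j(x_j).
\end{equation}
The loss $f$ is smooth and may be nonconvex. The parameters are divided into blocks $x_1,\dots,x_M$, and each $h_j$ is a convex term such as an $\ell_1$ penalty or a sign constraint.

Workers can share this task in two ways. Under \emph{data parallelism} they evaluate the same partial gradient on different samples. Under \emph{model parallelism} they evaluate partial gradients of different blocks. In both cases the regularizer is handled by a proximal step. For a single block this step is known to be free: proximal stochastic gradient methods attain the optimal rate of smooth problems, even with one sample per iteration \citep{davis2019,gao2024,arjevani2023}.

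\citet{zhu2018} set out to obtain the same conclusion for model parallel systems. Their method, AsyB-ProxSGD, assigns workers to blocks, runs asynchronously, and uses a constant minibatch size. In our notation, they state a bound of order $ML\Delta\sigma^2/\eps^4$ on the number of stochastic partial gradients, together with linear speedup in the number of workers. Here $L$ is the Lipschitz constant of the whole gradient. However, a single worker that spends a large minibatch on one block at a time needs only $O(M\Lm\Delta\sigma^2/\eps^4)$ partial gradients \citep{dang2015}, where $\Lm$ is the blockwise constant. When the blocks are strongly coupled, $L$ is of order $M\Lm$. The guarantee for $M$ workers is then no better than the guarantee for one.

For $h=0$ this gap disappears under a sharper analysis, because noise that is independent across blocks is charged only $\Lm$. The question is whether the same is true for $h\ne0$, perhaps after adding momentum, averaging, or a different treatment of the regularizer.

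In this paper, we prove that no algorithm closes the gap. Suppose there are $q$ workers and at most $p$ of them serve one block at a time, so that $p=1$ is pure model parallelism and $p=q$ permits pure data parallelism. Table~\ref{tab:main} lists the optimal running times. Without a regularizer, it does not matter how the workers are arranged. With one, the useful degree of model parallelism is limited to $M\Lm/L$, however small $\eps$ is. To our knowledge, this is the first proof that a separable convex regularizer increases the oracle complexity of nonconvex stochastic optimization by an unbounded factor. The upper bounds use standard methods, and our contribution is the lower bounds.

\begin{table}[t]
\centering
\caption{Optimal worst-case time in units of $\Delta\sigma^2/\eps^4$, where $\kappa=L/\Lm\le M$. The last column compares one worker per block with a single worker when $\kappa=M\ge2$.}
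\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Regularizer & Optimal time & Speedup\\
\midrule
none & $\Theta(M\Lm/q)$ & $\Theta(M)$\\
block-separable convex & $\Theta(M\Lm/q+L/p)$ & $\Theta(1)$\\
$\ell_1$, any group norm, or $x\ge0$ & the same, up to $\log^3(e\kappa)$ in the term $L/p$ & $O(\log^3M)$\\
\bottomrule
\end{tabular}
\end{table}

The cause is statistical. Plain SGD never has to learn the gradient of any block accurately, since an unbiased estimate is enough. Stationarity under an $\ell_1$ penalty instead depends on which entries of the gradient exceed a threshold, and this is a nonlinear function of the gradient. We construct problems in which weak observations of all $M$ blocks reveal almost nothing about the required correction, while accurate observations of $O(M/\kappa)$ blocks reveal enough. A single worker can concentrate its samples on those few blocks. Model parallel workers cannot.

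\section{Preliminaries}

This section describes the problem, the stationarity measure and the parallel system. We write $\norm{\cdot}$ for the Euclidean norm and $\nabla_j$ for the gradient with respect to block $j$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

\subsection{Stochastic Optimization Problems}

In \eqref{eq:problem}, every $h_j$ is proper, closed and convex. The starting point is $0$, and $\Psi(0)-\inf\Psi\le\Delta$.

\begin{assumption}[Lipschitz gradient]\label{as:smooth}
We have $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y$. If $x$ and $y$ differ only in block $j$, then $\norm{\nabla_jf(x)-\nabla_jf(y)}\le\Lm\norm{x-y}$.
\end{assumption}

\begin{assumption}[Unbiased gradient with bounded variance]\label{as:noise}
For all $x$, $\E[\nabla F(x;\xi)]=\nabla f(x)$ and $\E\norm{\nabla F(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
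\end{assumption}

We put $\kappa=L/\Lm$ and consider the range $1\le\kappa\le M$.

\subsection{Proximal Gradient Descent}

For $\eta>0$, the proximal operator and the gradient mapping are
\[
\prox_{\eta h}(x)=\arg\min_y\Big\{h(y)+\frac{\norm{y-x}^2}{2\eta}\Big\},\qquad
P_\eta(x)=\frac{x-\prox_{\eta h}(x-\eta\nabla f(x))}{\eta}.
\]
The proximal operator acts on each block separately. If $h=0$, then $P_\eta=\nabla f$.

\subsection{Parallel Stochastic Optimization}

A \emph{query} is a pair $(x,j)$ with $x\in\R^d$. Its answer is $\nabla_jF(x;\xi)$, where $\xi$ is a fresh sample independent of everything before it. This is the oracle of \citet{zhu2018}.

\begin{definition}[Parallel algorithm]
Let $1\le p\le q\le pM$ be integers. A $(q,p)$-algorithm works in rounds. In each round it makes at most $q$ queries, of which at most $p$ concern any one block. It knows $h$ and all problem parameters, may be randomized, and may compute its queries and its output from earlier answers in any measurable way.
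\end{definition}

In our lower bounds, a query may depend on earlier answers from the same round and may lie outside the domain of $h$. Our upper bounds need neither freedom.

The definition includes asynchronous systems. Suppose each block is served by at most $p$ workers and each query occupies its worker for at least one unit of time. Order the queries by starting time, and let each unit interval be a round. The scheduler, which may react to all earlier answers, is regarded as part of the algorithm. Stale or inconsistent reads are then particular ways of choosing query points.

\section{A Block Proximal Stochastic Gradient Method}

All our upper bounds are attained by Algorithm~\ref{alg:main}. It combines the minibatch block method of \citet{dang2015} with the parallel block sampling of \citet{bradley2011} and \citet{richtarik2016}.

\begin{algorithm}[ht]
\caption{Block ProxSGD with activation probability $\rho$, minibatch size $N$ and step size $\eta$}
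\label{alg:main}
\begin{algorithmic}[1]
\State Set $x^0=0$.
\For{$k=0,\dots,K-1$}
\State Activate each block independently with probability $\rho$.
\State For each active block $j$, let $G_j$ be the average answer to $N$ queries $(x^k,j)$.
\State Set $x_j^{k+1}=\prox_{\eta h_j}(x_j^k-\eta G_j)$ for active blocks, and $x_j^{k+1}=x_j^k$ for the others.
\EndFor
\State Return one of $x^0,\dots,x^{K-1}$, chosen uniformly.
\end{algorithmic}
\end{algorithm}

For $h=0$ we take $\rho=1$ and a small step size, and a single sample per block suffices when $q\le M$. For general $h$ we take $\rho=1/\kappa$ and $N=\Theta(\sigma^2/\eps^2)$. Only about $M/\kappa$ blocks are then active, so most workers of a model parallel system are idle. The next section shows that, in the worst case, no algorithm can gain more than a constant factor by using them.

\section{Complexity Analysis}

\subsection{Assumptions and Metrics}

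We call $x$ \emph{$\eps$-stationary} if $\norm{P_\eta(x)}\le\eps$ for $\eta=1/(4\Lm)$. The lower bounds do not depend on this choice, since they hold for all $\eta>0$ simultaneously. We consider four families of regularizers.
\begin{itemize}
\item $\cH_0$ contains only $h=0$.
\item $\cH_{\rm all}$ contains all proper closed convex block-separable functions.
\item $\cH_\circ$ is defined by an arbitrary fixed norm $\norm{\cdot}_\circ$ on a finite-dimensional space. It contains the functions $h(x)=\sum_g\norm{x_g}_\circ$, where the groups $g$ partition each block. Examples are $\lambda\norm{x}_1$ for any fixed $\lambda>0$ and the group lasso.
\item $\cH_+$ contains the indicator functions of the nonnegative orthants.
\end{itemize}

\begin{definition}[Time complexity]
$\mathsf T_{q,p}(\cH)$ is the least number of rounds in which some $(q,p)$-algorithm finds an $\eps$-stationary point with probability at least $1/2$ on every instance. Instances have $M$ blocks of arbitrary dimensions, have $h\in\cH$ and initial gap at most $\Delta$, and satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise}.
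\end{definition}

\subsection{Theoretical Results}

Our main result concerns small $\eps$, the regime in which linear speedup is normally expected.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, whenever
\begin{equation}\label{eq:regime}
\eps^2\le c_0\min\Big\{\Lm\Delta,\ \frac{\sigma^2}{p\kappa}\Big\},
\end{equation}
we have
\begin{equation}\label{eq:main}
\mathsf T_{q,p}(\cH_0)=\Theta\Big(\frac{M\Lm}{q}\cdot\frac{\Delta\sigma^2}{\eps^4}\Big),\qquad
\mathsf T_{q,p}(\cH_{\rm all})=\Theta\Big(\Big(\frac{M\Lm}{q}+\frac Lp\Big)\frac{\Delta\sigma^2}{\eps^4}\Big).
\end{equation}
For $\cH=\cH_\circ$ and $\cH=\cH_+$,
\begin{equation}\label{eq:main-l1}
c\Big(\frac{M\Lm}{q}+\frac{L}{p\log^3(e\kappa)}\Big)\frac{\Delta\sigma^2}{\eps^4}
\ \le\ \mathsf T_{q,p}(\cH)\ \le\ \mathsf T_{q,p}(\cH_{\rm all}).
\end{equation}
All constants are absolute. In particular, they do not depend on the norm $\norm{\cdot}_\circ$.
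\end{theorem}

The lower bounds follow from a statement about how an algorithm distributes its samples, which makes no reference to workers or rounds.

\begin{theorem}\label{thm:phase}
There is an absolute constant $c_1>0$ with the following property. Consider one of three cases:
\begin{enumerate}
\item[(i)] $\cH=\cH_{\rm all}$ and $\Lambda=1$;
\item[(ii)] $\cH\in\{\cH_\circ,\cH_+\}$ and $\Lambda=\log^3(e\kappa)$;
\item[(iii)] $\cH=\cH_0$, $\kappa=1$ and $\Lambda=1$.
\end{enumerate}
Assume that
\[
S=\Big\lfloor\frac{c_1L\Delta}{\eps^2}\Big\rfloor\ge1,\qquad
N_0=\Big\lfloor\frac{c_1\sigma^2}{\Lambda\eps^2}\Big\rfloor\ge1.
\]
Suppose an algorithm makes at most $Q<\infty$ queries and divides them, possibly adaptively, into at most $S$ consecutive phases. Suppose that in every phase at most $c_1M/\kappa$ blocks are queried more than $N_0$ times. Then there is an instance with $h\in\cH$ on which, with probability at least $0.9$, the output $x$ satisfies $\norm{P_\eta(x)}>\eps$ for all $\eta>0$.
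\end{theorem}

\begin{corollary}[Optimal speedup]\label{cor:speedup}
Under \eqref{eq:regime}, the speedup $\mathsf T_{1,1}/\mathsf T_{q,p}$ is $\Theta(q)$ for $\cH_0$ and $\Theta(\min\{q,pM/\kappa\})$ for $\cH_{\rm all}$. For $\cH_\circ$ and $\cH_+$ it is $O(\min\{q,(pM/\kappa)\log^3(e\kappa)\})$.
\end{corollary}

\begin{corollary}[Small minibatches are suboptimal]\label{cor:batch}
Consider a method that, in each of $K$ iterations, draws a block uniformly and independently of the past and makes $N$ queries on it. Its update rule is arbitrary. In case (i) or (ii) of Theorem~\ref{thm:phase}, suppose that $2N\log_2(10SM)\le N_0$. If the method finds an $\eps$-stationary point with probability at least $1/2$ on every instance, then
\[
KN\ge c\,\frac{ML\Delta\sigma^2}{\Lambda\eps^4}.
\]
In contrast, under \eqref{eq:regime}, $KN=O(M\Lm\Delta\sigma^2/\eps^4)$ is attained with $N=\Theta(\sigma^2/\eps^2)$ for every $h$, and with $N=1$ for $h=0$.
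\end{corollary}

\noindent\textbf{Remark 1.} (Speedup of AsyB-ProxSGD)
Corollary~\ref{cor:batch} covers the sampling scheme analyzed by \citet{zhu2018}. The factor $L$ in their stated rate cannot be replaced by $\Lm$, for their update rule or any other. A method of this kind may scale linearly relative to its own one-worker run. In the worst case, however, that run is at least $c\kappa/\Lambda$ times slower than the best one-worker method.

\medskip
\noindent\textbf{Remark 2.} (Size of the minibatch)
With the other parameters fixed, the condition of Corollary~\ref{cor:batch} holds for small $\eps$ whenever $N=o(\eps^{-2}/\log(1/\eps))$. Thus almost the full minibatch of order $\eps^{-2}$ is needed to benefit from blockwise smoothness. Momentum can replace large minibatches for one block \citep{gao2024}, but it cannot do so here.

\medskip
\noindent\textbf{Remark 3.} (Consistency with the deterministic case)
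The ratio $M/\kappa$ is the familiar number of simultaneous updates that parallel coordinate descent tolerates with exact gradients \citep{bradley2011}. On smooth problems, the noise-dominated regime allows speedup beyond this number. A nonsmooth regularizer restores the limit, and it then applies to all algorithms.

\section{Related Work}

\citet{ghadimi2016} analyze nonconvex proximal SGD with large minibatches. \citet{davis2019} remove the minibatch requirement by measuring stationarity through the Moreau envelope, and \citet{gao2024} do so for a stronger measure by adding momentum. Block methods with large or growing minibatches are studied by \citet{dang2015}, \citet{xu2015} and \citet{lei2018}. Speedup under asynchrony is established by \citet{lian2015} and \citet{mishchenko2022} for smooth problems, and by \citet{xu2021} for composite problems with full stochastic gradients. These works bound the effect of delays. The obstacle found here is present without any delay.

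\citet{carmon2020} and \citet{arjevani2023} prove the optimal lower bounds for smooth nonconvex problems with exact and with stochastic gradients. Lower bounds for parallel systems with full gradient oracles are given by \citet{woodworth2018} and \citet{tyurin2023}. \citet{tyurin2025} proves limits on scalability that arise from communication. By the first part of \eqref{eq:main}, no instance with $h=0$ can produce the term $L/p$ in our model, so the regularizer has to take part in the construction.

Our proof borrows several ideas. Chains of hidden directions with flat regions come from \citet{woodworth2016} and \citet{carmon2020}. Placing the noise on the last active link through a smooth indicator is due to \citet{arjevani2023}. Moment matching is the classical tool for showing that nonsmooth functionals of a Gaussian mean are hard to estimate \citep{lepski1999,cai2011}. Hiding the label of a codeword by coding above capacity goes back to \citet{wyner1975}. The new step is a chain in which stationarity forces the algorithm to solve such an estimation problem at every link, while blockwise smoothness stays a factor $\kappa$ below global smoothness.

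\section{Concluding Remarks}

We have determined the optimal time of nonconvex stochastic optimization, for small $\eps$, under every combination of data and model parallelism. The two are interchangeable for smooth objectives. With a convex separable regularizer, model parallelism contributes a factor of at most $O(M\Lm/L)$ in the worst case, and further speedup must come from several workers sharing a block.

The hard instances are nonconvex and have high-dimensional blocks. The oracle returns only partial gradients and uses a fresh sample for each query, so variance reduction by reuse of samples is outside the model. We do not know whether some logarithmic speedup is attainable for the $\ell_1$ norm, or what the corresponding bounds are for convex losses.

\appendix

\section{Auxiliary Lemmas}

The first lemma collects standard facts. Parts (a) and (b) appear in \citet{ghadimi2016}.

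\begin{lemma}\label{lem:prox}
Let $u=\prox_{\eta h}(x-\eta G)-x$.
\begin{enumerate}
\item[(a)] If $h(x)<\infty$, then $\ip{G,u}+h(x+u)-h(x)\le-\norm u^2/\eta$.
\item[(b)] $\norm{P_\eta(x)}\le\norm u/\eta+\norm{G-\nabla f(x)}$.
\item[(c)] If $h(x)=\sup_{y\in\cK}\ip{y,x}$ for a nonempty closed convex set $\cK$, then $\norm{P_\eta(x)}\ge\dist(-\nabla f(x),\cK)$ for all $x$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality condition of the proximal step is $-G-u/\eta\in\partial h(x+u)$. The subgradient inequality gives (a). Part (b) holds because the proximal operator is nonexpansive. For (c), take $G=\nabla f(x)$. Then $P_\eta(x)-\nabla f(x)\in\partial h(x+u)\subseteq\cK$.
\end{proof}

\begin{lemma}\label{lem:indep}
If the blocks $U_1,\dots,U_M$ of a square-integrable random vector $U$ are independent, then
\[
\E f(x+U)\le f(x)+\ip{\nabla f(x),\E U}+\frac L2\norm{\E U}^2+\frac{\Lm}2\E\norm{U-\E U}^2 .
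\]
\end{lemma}

\begin{proof}
Start at $x+\E U$ and add the vectors $U_j-\E U_j$ one at a time. Each is centered, independent of the current point, and supported on one block. It therefore increases the expected value of $f$ by at most $\frac{\Lm}2\E\norm{U_j-\E U_j}^2$. Finally, bound $f(x+\E U)$ by $L$-smoothness.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $(a,\chi)\in\R^m\times\{\pm1\}$ be finitely supported, and let $(a',\chi')$ be an independent copy. Let $Y=a+Z/\sqrt\nu$, where $\nu>0$ and $Z$ is an independent standard Gaussian vector. Then
\[
\E\big(\E[\chi\mid Y]\big)^2\le\Big(\E\big[\chi\chi'e^{\nu\ip{a,a'}}\big]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ denote expectation over $y=Z/\sqrt\nu$. Given $a$, the density of $Y$ relative to this law is $\ell_a(y)=\exp(\nu\ip{a,y}-\nu\norm a^2/2)$. The left side is at most
\[
\E\big|\E[\chi\mid Y]\big|=\E_0\big|\E_{a,\chi}[\chi\ell_a(y)]\big| .
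\]
Apply the Cauchy--Schwarz inequality and use $\E_0[\ell_a\ell_{a'}]=e^{\nu\ip{a,a'}}$.
\end{proof}

\section{Proofs of the Complexity Bounds}

\subsection{The Hard Instance}\label{app:instance}

The building block is a random vector $a$ that may lie outside a convex set, together with a correction $\theta$ that moves it inside. The correction must be hard to predict from a noisy copy of $a$. Below, $C_0\ge1$ is the absolute constant obtained in the proof of Lemma~\ref{lem:masked}.

\begin{definition}[Masked pair]
Let $\cC\subseteq\R^m$ be closed and convex. Let $(a,\theta)\in\R^m\times\R^m$ be finitely supported, with $\E a=\E\theta=0$, $\norm\theta\le1$ and $\E\norm a^2\le C_0$. The pair is \emph{$(\tau,\delta)$-masked for $\cC$} if the following hold.
\begin{enumerate}
\item[(M1)] $a-\theta\in\cC$ always.
\item[(M2)] With probability at least $1/11$ the pair is \emph{exposed}, meaning that $\dist(a-v\theta,\cC)\ge1/9$ for all $|v|\le1/2$.
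\item[(M3)] $\E\norm{\E[\theta\mid Y]}^2\le\delta$, where $Y=a+Z/\sqrt{\tau m}$ and $Z$ is an independent standard Gaussian vector.
\end{enumerate}
\end{definition}

\paragraph{The link function.}
Fix a smooth $\beta:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\beta'|\le2$. Fix a smooth nondecreasing $\psi$ that vanishes on $(-\infty,16]$ and has $\psi'=1$ on $[17,\infty)$. Define
\[
\Phi(t,\alpha)=19-\alpha+\alpha\beta(\alpha)\beta(t/8)+\psi(t),\qquad
\widehat\Phi(t,\alpha,r)=r\,\Phi(t/r,\alpha/r)\quad(r\ge1).
\]
Since $|\alpha\beta(\alpha)|\le2$ and $\psi(t)\ge t-17$, we have:
\begin{enumerate}
\item[(P1)] $\Phi=19$ on $[-1,1]^2$. Everywhere, $\Phi(t,\alpha)\ge t-\alpha$ and $|\partial_\alpha\Phi|\le6$.
\item[(P2)] If $t\le16$, then $|\partial_t\Phi|\le1/2$. If $t>16$, then $\partial_\alpha\Phi=-1$.
\item[(P3)] The gradient and Hessian of $\widehat\Phi$ have norm at most an absolute constant $C_\Phi\ge1$. The gradient depends only on $(t/r,\alpha/r)$.
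\end{enumerate}
For (P3), the term $19-\alpha$ contributes a linear function to $\widehat\Phi$. For each of the other two terms $\varphi$, the quantities $\nabla\varphi(z)$, $\varphi(z)-\ip{\nabla\varphi(z),z}$, $\nabla^2\varphi(z)$, $\nabla^2\varphi(z)z$ and $z^\top\nabla^2\varphi(z)z$ are bounded. Indeed, one term has compact support, and the other is a function of one variable that is affine on both sides of a bounded interval. Up to signs and factors $1/r$, these quantities are the derivatives in question.

\paragraph{Variables and regularizer.}
Fix a masked pair and integers $S,D\ge1$. The variable $x$ consists of groups $x_{s,j,l}\in\R^m$ with $s\le S$, $j\le M$ and $l\le D$, so $d=SMDm$. Block $j$ consists of the groups with middle index $j$. \emph{Stage} $s$, written $x^{[s]}$, consists of the groups with first index $s$.

Draw independent copies $(a_{s,j,l},\theta_{s,j,l})$ of the pair, which we call the \emph{secrets}. Let $A_s,\Theta_s\in\R^d$ be supported on stage $s$, with groups $a_{s,j,l}/\sqrt{MD}$ and $\theta_{s,j,l}/\sqrt{MD}$. Write $A_{s,j}$ and $\Theta_{s,j}$ for their parts in block $j$. Put $A_{S+1}=0$ and $x^{[S+1]}=0$. Let $\cK$ be the product of $SMD$ copies of $\cC/\sqrt{MD}$, and let
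\[
h(x)=\sup_{y\in\cK}\ip{y,x}.
\]
This regularizer is block-separable and does not depend on the secrets.

\paragraph{The loss.}
Put $R=200C_\Phi\sqrt\kappa$. For $1\le s\le S$, define
\[
r_s(x)=\sqrt{1+\frac{\norm{x^{[s]}}^2+\norm{x^{[s+1]}}^2}{R^2}},\qquad
z_s(x)=\frac{\big(\ip{\Theta_s,x},\ip{A_{s+1},x}\big)}{r_s(x)},
\]
and
\begin{equation}\label{eq:f}
f(x)=-\ip{A_1,x}+\sum_{s=1}^S\widehat\Phi\big(\ip{\Theta_s,x},\ip{A_{s+1},x},r_s(x)\big).
\end{equation}
We call $x$ \emph{$s$-quiet} if $z_i(x)\in(-\frac12,\frac12)^2$ for all $i\ge s$. Division by $r_s$ prevents an algorithm from leaving this region merely by querying a very long vector.

\paragraph{The noise.}
Let $\gamma_0=0$ and $\gamma_s(x)=\beta(2z_{s,1}(x))\beta(2z_{s,2}(x))$, and put
\[
\omega_s(x)=(1-\gamma_{s-1}(x))\prod_{i=s}^S\gamma_i(x).
\]
These weights are nonnegative, and their sum telescopes to $\gamma_S\le1$. Given $\bar\sigma>0$, let $\sigma_0^2=\bar\sigma^2/(3d)$ and $\sigma_1^2=\bar\sigma^2/(3MDm)$. With independent standard Gaussian vectors $\xi=(\xi^0,\xi^1,\xi^2)$, define
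\begin{equation}\label{eq:F}
F(x;\xi)=f(x)+\sigma_0\ip{\xi^0,x}
+\frac{\sigma_1}{B}\sum_{s=1}^S\omega_s(x)\sum_{k\in\text{stage }s}\big(\xi^1_k\sin Bx_k+\xi^2_k\cos Bx_k\big),
\end{equation}
where $k$ runs over scalar coordinates. The frequency $B$ is chosen in Lemma~\ref{lem:instance}.

Finally, let $\cE$ be the event that $\norm{A_{s,j}}^2\le2C_0/M$ for all $s,j$, and that in every stage at least a fraction $1/16$ of the pairs are exposed. By Chebyshev's inequality, $\Pr(\cE)\to1$ as $D\to\infty$.

\subsection{Milestone Lemmas}

\begin{lemma}[Existence of masked pairs]\label{lem:masked}
For each $\delta\in(0,\frac12]$, there is a $(\tau,\delta)$-masked pair in each of the following cases.
\begin{enumerate}
\item[(i)] $\tau=1/64$, and $\cC$ is a suitable symmetric polytope with nonempty interior in dimension $m=O(\log(1/\delta))$.
\item[(ii)] $\tau\ge c/\log^3(1/\delta)$ and $m=1$. The same pair works for every sufficiently long closed interval $\cC$ with a certain right endpoint, including the half-line.
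\item[(iii)] $\tau=\delta^2/2$, $m=1$ and $\cC=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Properties of the instance]\label{lem:instance}
On $\cE$, the following hold for an absolute constant $C_1$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:smooth} holds with global constant $C_1$ and blockwise constant $C_1/\kappa$.
\item[(b)] $\Psi\ge0$ and $\Psi(0)=19S$.
\item[(c)] If $x$ is $S$-quiet, then $\dist(-\nabla f(x),\cK)>1/60$.
\item[(d)] For sufficiently large $B$, Assumption~\ref{as:noise} holds with variance $\bar\sigma^2$. Moreover, for every $x$, the law of $\nabla F(x;\xi)$ is within total variation distance $1/D$ of the Gaussian with mean $\nabla f(x)$ and independent coordinates whose variance on stage $s$ is $\sigma_0^2+\sigma_1^2\omega_s(x)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One stage per phase]\label{lem:info}
Let $\delta=1/(64R^2)$, and let $N_0$ be an integer with $1\le N_0\le\tau\bar\sigma^2/108$. Consider algorithms with at most $Q$ queries and at most $S$ phases, such that in each phase at most $M/(32R^2)$ blocks are queried more than $N_0$ times. As $D\to\infty$, the probability that $\cE$ holds and the output is $S$-quiet tends to $1$, uniformly over these algorithms. The probability includes the draw of the secrets.
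\end{lemma}

\subsection{Proof of Theorem~\ref{thm:phase}}

\begin{proof}
Take $\delta=1/(64R^2)$, which is of order $1/\kappa$, and the masked pair from the corresponding case of Lemma~\ref{lem:masked}. In all three cases $\tau\ge c/\Lambda$. Put
\[
g=60\eps,\qquad \ell=C_1g/L,\qquad \bar\sigma=\sigma/g .
\]
Replace $F(x;\xi)$ by $g\ell F(x/\ell;\xi)$ and $\cK$ by $g\cK$. Since $h$ is positively homogeneous, this replaces $\Psi(x)$ by $g\ell\Psi(x/\ell)$.

By Lemma~\ref{lem:instance}, on $\cE$ the scaled instance has smoothness constants $L$ and $\Lm$, variance at most $\sigma^2$, and initial gap at most $19SC_1g^2/L$. For a sufficiently small absolute $c_1$, the gap is at most $\Delta$, we have $N_0\le\tau\bar\sigma^2/108$, and $c_1M/\kappa\le M/(32R^2)$. Lemmas~\ref{lem:info} and~\ref{lem:instance}(c) show that, for large $D$, with probability at least $0.9$ the event $\cE$ holds and the output satisfies
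\begin{equation}\label{eq:dist}
\dist(-\nabla f(x),\cK)>\eps
\end{equation}
for the scaled $f$ and $\cK$. By averaging, some fixed choice of secrets in $\cE$ gives \eqref{eq:dist} with probability at least $0.9$. Lemma~\ref{lem:prox}(c) then gives $\norm{P_\eta(x)}>\eps$ for all $\eta$.

It remains to place $h$ in the required family. In case (i), $h$ is a polyhedral group norm. In case (iii), $h=0$.

In case (ii), $\cK$ is a product of equal intervals. Translating $\cK$ by a fixed vector $y$ and subtracting $\ip{y,x}$ from $F$ changes neither $\Psi$, nor the smoothness, nor \eqref{eq:dist}, nor the information in the answers. Taking $\cC$ to be the half-line, we can translate $\cK$ to $(-\infty,0]^d$, whose support function is the indicator of $x\ge0$. This handles $\cH_+$. Given $\lambda>0$, we may instead take $\cC$ of length $2\lambda\sqrt{MD}/g$, which is long enough for large $D$. Translating $\cK$ to $[-\lambda,\lambda]^d$ gives $h=\lambda\norm{\cdot}_1$. The law of the secrets does not depend on the length of $\cC$, so this choice does not affect Lemma~\ref{lem:info}.

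For a general norm $\norm{\cdot}_\circ$, let $\lambda e$, with $\norm e=1$, be a point of largest Euclidean norm in its dual ball. Then $\norm y_\circ\ge\lambda|\ip{e,y}|$, and the dual ball projects onto $[-\lambda,\lambda]$ along $e$. Replace each scalar coordinate of the $\ell_1$ instance by a group, let $\Pi$ map each group $y$ to $\ip{e,y}$, and use the loss $F(\Pi x;\xi)$. The smoothness constants, variance and initial gap do not increase. Queries to the new instance can be answered by queries to the old one. Finally, $\Pi$ has orthonormal rows and maps the new dual set onto the old one, so the distance in \eqref{eq:dist} at $x$ is at least the old distance at $\Pi x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The lower bound $M\Lm/q$.}
Apply Theorem~\ref{thm:phase} with $L$ replaced by $\Lm$, so that $\kappa=\Lambda=1$. This is allowed for all four families, and the resulting instance is also $L$-smooth. Let each phase consist of $\lfloor c_1MN_0/q\rfloor$ rounds. This number is positive by \eqref{eq:regime} and $q\le pM$. A phase has at most $c_1MN_0$ queries, so at most $c_1M$ blocks receive more than $N_0$. Hence
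\[
\mathsf T_{q,p}>S\Big\lfloor\frac{c_1MN_0}q\Big\rfloor\ge c\,\frac{M\Lm\Delta\sigma^2}{q\eps^4}.
\]

\emph{The lower bound $L/p$.}
Apply case (i) or (ii) with the original $L$. Since $\log^3(e\kappa)\le C\kappa$, condition \eqref{eq:regime} gives $S\ge1$ and $N_0\ge p$. In a phase of $\lfloor N_0/p\rfloor$ rounds, no block is queried more than $N_0$ times. Hence
\[
\mathsf T_{q,p}>S\Big\lfloor\frac{N_0}p\Big\rfloor\ge c\,\frac{L\Delta\sigma^2}{p\Lambda\eps^4}.
\]

\emph{The upper bound for $h=0$.}
Run Algorithm~\ref{alg:main} with $\rho=1$, $N=\lceil q/M\rceil\le p$ and $\eta=N\eps^2/(8\Lm\sigma^2)$. By \eqref{eq:regime}, $\eta\le1/L$. Lemma~\ref{lem:indep} gives
\[
\E[f(x^{k+1})\mid x^k]\le f(x^k)-\frac\eta2\norm{\nabla f(x^k)}^2+\frac{\Lm\eta^2\sigma^2}{2N}.
\]
For $K=\lceil16\Delta/(\eta\eps^2)\rceil$, the output therefore satisfies
\[
\E\norm{\nabla f(x)}^2\le\frac{2\Delta}{\eta K}+\frac{\eta\Lm\sigma^2}N\le\frac{\eps^2}4,
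\]
and is $\eps$-stationary with probability at least $3/4$. Each iteration takes $\lceil MN/q\rceil\le2MN/q$ rounds, which gives the stated total.

\emph{The upper bound for general $h$.}
Take $\rho=1/\kappa$ and $\eta=1/(4\Lm)$. For the analysis, imagine that $G_j$ is computed for every block. Write $x=x^k$, $u=\prox_{\eta h}(x-\eta G)-x$ and $e=\nabla f(x)-G$. Given $x$ and $G$, apply Lemma~\ref{lem:indep} to the activations. As $\rho L=\Lm$,
\begin{align}
\E[\Psi(x^{k+1})\mid x,G]-\Psi(x)
&\le\rho\Big(\ip{\nabla f(x),u}+h(x+u)-h(x)+\Lm\norm u^2\Big)\label{eq:descent}\\
&\le\rho\Big(-\frac{\norm u^2}{2\eta}+\eta\norm e^2\Big)
\le\rho\eta\Big(-\frac14\norm{P_\eta(x)}^2+\frac32\norm e^2\Big).\notag
\end{align}
The second inequality uses Lemma~\ref{lem:prox}(a) and $\ip{e,u}\le\eta\norm e^2+\norm u^2/(4\eta)$. The third uses Lemma~\ref{lem:prox}(b). Summing over $k$, the output satisfies
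\begin{equation}\label{eq:rate}
\E\norm{P_\eta(x)}^2\le\frac{16\Lm\Delta}{\rho K}+\frac{6\sigma^2}N .
\end{equation}
This is at most $\eps^2/4$ for $K=\lceil128L\Delta/\eps^2\rceil$ and $N=\lceil48\sigma^2/\eps^2\rceil$.

An iteration with $b$ active blocks fits into $\lceil\max\{N/p,\,bN/q\}\rceil$ rounds: list the queries block by block and deal them cyclically to the rounds. Since $\E b=M/\kappa$ and $N\ge p$, the expected total is at most
\[
K\Big(\frac{2N}p+\frac{MN}{\kappa q}\Big)\le C\Big(\frac Lp+\frac{M\Lm}q\Big)\frac{\Delta\sigma^2}{\eps^4}.
\]
Stop the method at four times this bound. By two applications of Markov's inequality, it succeeds with probability at least $1/2$.
\end{proof}

\subsection{Proofs of the Corollaries}

Corollary~\ref{cor:speedup} follows by dividing the bounds in Theorem~\ref{thm:main}, since $\mathsf T_{1,1}=\Theta(M\Lm\Delta\sigma^2/\eps^4)$ for all four families.

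\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Let each phase consist of $n=\lfloor MN_0/(6N)\rfloor\ge1$ iterations, and suppose $K\le Sn$. The number of times a given block is drawn in a phase is binomial with mean at most $N_0/(6N)$. By the Chernoff bound, it exceeds $N_0/N$ with probability at most $2^{-N_0/N}$. So with probability at least $1-SM2^{-N_0/N}\ge0.9$, no block is queried more than $N_0$ times in any phase.

Modify the method to stop just before this limit would be exceeded. Theorem~\ref{thm:phase} applies to the modified method. On the resulting instance, the original method succeeds with probability at most $0.2$. Hence $K>Sn$, which is the claimed bound.

For one uniformly drawn block, \eqref{eq:descent} holds with $\rho=1/M$ directly by blockwise smoothness. Then \eqref{eq:rate} gives the first upper bound. For $h=0$, $N=1$ and $\eta\le1/\Lm$, one step decreases $f$ in expectation by at least $(\eta\norm{\nabla f}^2-\Lm\eta^2\sigma^2)/(2M)$. Taking $\eta=\eps^2/(8\Lm\sigma^2)$ gives the second.
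\end{proof}

\subsection{Proofs of the Milestone Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:masked}]
In each case $\theta$ is a random sign $\chi$ times a fixed unit vector. By Lemma~\ref{lem:sign}, property (M3) follows from
\begin{equation}\label{eq:second}
\E\big[\chi\chi'e^{\tau m\ip{a,a'}}\big]\le\delta^2 .
\end{equation}

\emph{Case (i).}
Let $n=\lfloor e^{(m-1)/16}\rfloor$. There are unit vectors $b_1,\dots,b_n$ orthogonal to the last basis vector $e_m$ with $|\ip{b_i,b_{i'}}|\le1/2$ for $i\ne i'$. Indeed, for normalized random sign vectors each pair fails with probability at most $2e^{-(m-1)/8}$, and a union bound applies.

For labels $\chi_1,\dots,\chi_n\in\{\pm1\}$, let $(a,\theta)$ be uniform on the $2n$ pairs $\pm(b_i,\chi_ie_m)$. Let $\cC$ be the convex hull of the points $\pm(b_i-\chi_ie_m)$ and $\pm e_1/2,\dots,\pm e_m/2$. The moment conditions and (M1) are immediate.

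The vector $y=b_i+\chi_ie_m/4$ has inner product at most $3/4$ with every point defining $\cC$. For $|v|\le1/2$, its inner product with $b_i-v\chi_ie_m$ is at least $7/8$. Since $\norm y\le9/8$, the distance of this point from $\cC$ is at least $1/9$. By symmetry, every pair is exposed.

The left side of \eqref{eq:second} equals $n^{-2}\sum_{i,i'}\chi_i\chi_{i'}\sinh(\tau m\ip{b_i,b_{i'}})$. Its average over uniformly random labels is $\sinh(\tau m)/n\le e^{(4-3m)/64}$. Some choice of labels therefore satisfies \eqref{eq:second} with $m=O(\log(1/\delta))$.

\emph{Case (ii).}
Let $n=\lceil\log_2(2/\delta)\rceil$ and $k=4n$. For $u\in\{-k+1,\dots,k\}$, put $\phi_u=\pi u/k$ and
\[
w_u=\Big(\frac{\sin(n\phi_u/2)}{n\sin(\phi_u/2)}\Big)^6,\qquad w_0=1 .
\]
Since $|\sin(\phi_u/2)|\ge|u|/k$, we have $w_u\le\min\{1,(4/|u|)^6\}$, so $1\le\sum_uw_u\le11$. Draw $U$ with probabilities proportional to $w_u$, and set
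\[
b=k^2(\cos\phi_U-1),\qquad a=b-\E b,\qquad \theta=\chi=(-1)^U .
\]
Then $|b|\le\pi^2U^2/2$. Hence $\E a^2\le25\sum_uu^4w_u$, which is bounded by an absolute constant $C_0$. Also $|a|\le2k^2=32n^2$.

As a function of $\phi_u$, the weight $w_u$ is a trigonometric polynomial of degree $3(n-1)$. For $0\le l<n$, its product with $a^l$ has degree less than $k$. Since $\sum_u(-1)^ue^{\mathrm i\nu\phi_u}=0$ for all integers $|\nu|<k$, we obtain
\[
\E[\chi a^l]=0\qquad(0\le l<n).
\]
In particular $\E\theta=0$. Take $\tau=1/(12\cdot1024\,n^3)$. Using $l!\ge(l/e)^l$,
\[
\E\big[\chi\chi'e^{\tau aa'}\big]=\sum_{l\ge n}\frac{\tau^l(\E[\chi a^l])^2}{l!}
\le\sum_{l\ge n}\frac{(n/12)^l}{l!}\le\sum_{l\ge n}4^{-l}\le\delta^2 .
\]

Let $\cC$ have right endpoint $-\E b-1$. If $U$ is even, then $b\le0$ and $\theta=1$. If $U$ is odd, then $b\le-2k^2\sin^2(\pi/(2k))\le-2$ and $\theta=-1$. In both cases $a-\theta\le-\E b-1$, so (M1) holds once $\cC$ is long enough. With probability at least $1/11$ we have $U=0$. In that event $a-v\theta\ge-\E b-1/2$ for $|v|\le1/2$, which gives (M2).

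\emph{Case (iii).}
Let $a=\theta=\chi$ be a uniform sign. Properties (M1) and (M2) are immediate, and the left side of \eqref{eq:second} is $\sinh\tau\le2\tau=\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
The function $r_s$ depends only on stages $s$ and $s+1$, and satisfies $\norm{\nabla r_s}\le1/R$ and $\norm{\nabla^2r_s}\le1/R^2$.

(a) The chain rule and (P3) give, for every direction $u$,
\[
|u^\top\nabla^2f(x)u|\le C\sum_{s=1}^S\Big(\ip{\Theta_s,u}^2+\ip{A_s,u}^2+\frac{\norm{u^{[s]}}^2}{R^2}\Big).
\]
On $\cE$, both $\norm{A_{s,j}}^2$ and $\norm{\Theta_{s,j}}^2$ are at most $2C_0/M$. The right side is therefore at most $C\norm u^2$. If $u$ is supported on one block, it is at most $C(1/M+1/R^2)\norm u^2\le C\norm u^2/\kappa$.

(b) By (P1), $f(x)\ge-\sum_s\ip{A_s-\Theta_s,x}$. By (M1), $\sum_s(A_s-\Theta_s)\in\cK$, so $f\ge-h$. Also $f(0)=19S$ and $h(0)=0$.

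(c) The stage-$s$ part of $-\nabla f(x)$ is $w_sA_s-v_s\Theta_s+e_s$, where
\[
w_1=1,\qquad w_s=-\partial_\alpha\Phi(z_{s-1})\ \ (s\ge2),\qquad v_s=\partial_t\Phi(z_s).
\]
The remainder $e_s$ comes from differentiating $r_{s-1}$ and $r_s$, so $\norm{e_s}\le2C_\Phi/R\le1/100$.

Let $s$ be the least index with $z_{s,1}\le16$. It exists because $x$ is $S$-quiet. By (P2), $w_s=1$ and $|v_s|\le1/2$. Each exposed pair of stage $s$ contributes at least $1/(81MD)$ to the squared distance from $A_s-v_s\Theta_s$ to the stage-$s$ factor of $\cK$. There are at least $MD/16$ such pairs. Hence
\[
\dist(-\nabla f(x),\cK)\ge\frac1{36}-\frac1{100}>\frac1{60}.
\]

(d) For fixed $x$, the variables
\[
\zeta_k=\xi_k^1\cos Bx_k-\xi_k^2\sin Bx_k,\qquad
\zeta_k'=\xi_k^1\sin Bx_k+\xi_k^2\cos Bx_k
\]
are independent standard Gaussians. Differentiating \eqref{eq:F} gives
\[
\nabla F-\nabla f=\sigma_0\xi^0+\sigma_1\sum_s\omega_s\zeta^{[s]}+V,\qquad
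V=\frac{\sigma_1}B\sum_s\nabla\omega_s\sum_{k\in\text{stage }s}\zeta_k' .
\]
The three terms are independent and centered. The first two have variance at most $\bar\sigma^2/3$ each, since $\sum_s\omega_s^2\le1$.

On $\cE$ we have $\norm{z_s}\le CR$, so the quotient rule shows that the derivative of $z_s$ is bounded uniformly in $x$. The same is then true of $\nabla\omega_s$. For large $B$, therefore,
\[
\E\norm V^2\le\min\{\bar\sigma^2/3,\ \sigma_0^2/D^2\}
\]
for all $x$ and all secrets in $\cE$. This proves the variance bound. Adding the independent vector $V$ to a Gaussian with covariance at least $\sigma_0^2I$ changes its law by at most $\E\norm V/\sigma_0\le1/D$ in total variation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Treat the output as a last query that receives no answer. We prove that, with probability tending to $1$, every query in phase $s$ is $s$-quiet, for all $s$. This suffices because $s$-quiet points are $S$-quiet. In this proof, $O(\cdot)$ may hide any parameter except $D$.

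\medskip
\emph{Step 1: an approximate oracle.}
Let $x$ be $s$-quiet. Near $x$, the terms of \eqref{eq:f} with index $i\ge s$ equal $19r_i$, and $\gamma_i=1$ for these $i$. Thus the Gaussian of Lemma~\ref{lem:instance}(d) does not involve $\Theta_s$ or any later secret. It involves $A_s$ in only two ways: as a direction in its mean, and through the scalar
\[
y=z_{s-1,2}(x)=\ip{A_s,x}/r_{s-1}(x).
\]
More precisely, its mean and its variances have the form
\begin{equation}\label{eq:kernel}
u(y)-w(y)A_s\qquad\text{and}\qquad\sigma_0^2+\sigma_1^2\omega_i(y)^2\ \text{ on stage }i,
\end{equation}
where the functions $u$, $w$ and $\omega_i$ are determined by $x$ and the secrets of stages before $s$. On $\cE$ they are Lipschitz in $y$ with an absolute constant, by (P3). Here $w(y)=-\partial_\alpha\Phi(z_{s-1,1},y)$, so $|w|\le6$. If $w(y)\ne0$, then $(z_{s-1,1},y)\notin[-1,1]^2$, so $\gamma_{s-1}=0$. Consequently,
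\begin{equation}\label{eq:covered}
w(y)\ne0\quad\Longrightarrow\quad\omega_s(y)=1 .
\end{equation}
For $s=1$ there is no scalar $y$, and $w=\omega_1=1$.

The \emph{approximate oracle} answers every query $(x,j)$ in phase $s$, quiet or not, as follows. It rounds $y$ to the nearest multiple $\tilde y$ of $1/D$, draws from the Gaussian \eqref{eq:kernel} with $\tilde y$ in place of $y$, and returns block $j$.

On $\cE$, rounding changes the mean by $O(1/D)$ in norm. It changes each variance by a factor $1+O(1/D)$, since $\sigma_1^2/\sigma_0^2=S$. As $d=O(D)$ and $\sigma_0^{-2}=O(D)$, the Kullback--Leibler divergence between the two Gaussians is $O(1/D)$. By Pinsker's inequality and Lemma~\ref{lem:instance}(d), the true and approximate answers at an $s$-quiet point are within $O(D^{-1/2})$ in total variation.

Given secrets in $\cE$, couple the two runs query by query. Except with probability $O(D^{-1/2})$, they agree up to and including the first query that is not quiet for its phase. It is therefore enough to prove the claim for the approximate oracle.

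\medskip
\emph{Step 2: simulation from limited information.}
For every group, draw $Y_{s,j,l}=a_{s,j,l}+Z_{s,j,l}/\sqrt{\tau m}$ with independent standard Gaussian vectors $Z_{s,j,l}$. Write $a_{s,j}$ and $Y_{s,j}$ for the concatenations over $l$. In phase $s$, a simulator is given:
\begin{itemize}
\item the secrets of stages before $s$, and the variables $Y$ of stages up to $s$;
\item the rounded value $\tilde y$ for each query;
\item the stage-$s$ secrets of a block, once that block is queried more than $N_0$ times in the phase.
\end{itemize}
Using its own independent standard Gaussian vectors $Z'_1,\dots,Z'_{N_0}$, with average $\bar Z'$, it forms for each block
\[
O_i=Y_{s,j}+\sqrt{\frac{N_0}{\tau m}}\,(Z'_i-\bar Z'),\qquad 1\le i\le N_0 .
\]
Given the secrets, these vectors are jointly Gaussian with mean $a_{s,j}$. The covariance of $O_i$ and $O_{i'}$ is
\[
\frac1{\tau m}I+\frac{N_0}{\tau m}\Big(\mathbf 1_{i=i'}-\frac1{N_0}\Big)I=\frac{N_0}{\tau m}\mathbf 1_{i=i'}I ,
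\]
so they are independent.

Consider the $i$-th query of the phase on block $j$, where $i\le N_0$. The only part of its answer that the simulator does not know is $-w(\tilde y)A_{s,j}$. It uses $-w(\tilde y)O_i/\sqrt{MD}$ instead. This vector has the correct mean, and its variance per coordinate is at most
\[
\frac{36N_0}{\tau mMD}\le\sigma_1^2 .
\]
By \eqref{eq:covered}, whenever $w(\tilde y)\ne0$ the required variance on stage $s$ is at least $\sigma_1^2$. The simulator can therefore add independent Gaussian noise to obtain exactly the required law. For later queries on the block it knows $A_{s,j}$ and samples the answer directly. Given the secrets, the simulated run thus has the same law as the run with the approximate oracle.

\medskip
\emph{Step 3: the simulated queries are quiet.}
Let $\cE'$ be the event that, for every $s$,
\begin{equation}\label{eq:posterior}
\frac1{MD}\sum_{j,l}\big\lVert\E[\theta_{s,j,l}\mid Y_{s,j,l}]\big\rVert^2\le2\delta .
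\end{equation}
By (M3) and Chebyshev's inequality, $\Pr(\cE')\to1$.

On $\cE$ we have $|y|\le CR$, so there are at most $(CRD)^Q$ possible lists of rounded values. Fix such a list, a phase $s$, a query number, and a set $J$ of at most $M/(32R^2)$ blocks. Run the simulator with the fixed list in place of the true rounded values, and let it access the stage-$s$ secrets only for blocks in $J$. Let $x$ be the query with the given number. Set $x=0$ if that query does not occur in phase $s$, or if the simulator first needs stage-$s$ secrets outside $J$.

Let $\cG$ be generated by the private randomness of the algorithm and the simulator, the secrets of stages before $s$, the variables $Y$ of stages up to $s$, and the stage-$s$ secrets of blocks in $J$. Then $x$ is $\cG$-measurable. Given $\cG$, the pairs $(a,\theta)$ remain independent across groups. Those in stages after $s$ have their original law. Those in stage $s$ outside $J$ have their conditional law given the corresponding $Y$.

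For $i\ge s$, each coordinate of $z_i(x)$ is the inner product of $\Theta_i$ or $A_{i+1}$ with a $\cG$-measurable vector of norm at most $R$. Its conditional mean is zero, except in the case of $\Theta_s$. In that case, when \eqref{eq:posterior} holds, its absolute value is at most
\[
R\,\norm{\E[\Theta_s\mid\cG]}\le R\sqrt{\frac{|J|}M+2\delta}\le\frac14 .
\]
Let $a_*\ge1$ bound $\norm a$ on its finite support. By Hoeffding's inequality, each coordinate deviates from its conditional mean by $1/4$ or more with probability at most $2\exp(-MD/(32a_*^2R^2))$.

On $\cE$, every query of the actual simulated run equals the point $x$ for one of the fixed choices above: use the true list, and let $J$ be the set of blocks disclosed so far in that phase. A union bound shows that the probability that $\cE$ and $\cE'$ hold and some query is not quiet for its phase is at most
\[
(CRD)^Q\cdot S\cdot(Q+1)\cdot2^M\cdot2S\cdot2\exp\Big(-\frac{MD}{32a_*^2R^2}\Big).
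\]
This tends to zero as $D\to\infty$, which proves the lemma.
\end{proof}

\end{document}
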